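\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{thmtools,thm-restate}
\usepackage{xcolor,framed}
\usepackage{hyperref,cleveref}
\definecolor{shadecolor}{gray}{0.88}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem]{claim}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=remark]{remark}
\declaretheorem[sibling=theorem,style=remark]{example}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sa}{\mathbb{S}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
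\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NAE}{\mathbb{NAE}}
\newcommand{\XOR}{\mathbb{XOR}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Qno}{\mathsf{Q}^{\mathrm{no}}}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\qto}{\to_{\mathrm{q}}}
\newcommand{\qCSP}{\mathrm{CSP}_{\mathrm{q}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\qPol}{qPol}
\DeclareMathOperator{\PVM}{PVM}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\spread}{spread}

\title{A Dichotomy for Quantum Constraint Satisfaction\\ in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

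\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove that, for every finite relational structure $\A$ and every fixed $d$, deciding whether an instance has a $d$-dimensional quantum homomorphism to $\A$ is in $\Ptime$ or $\NP$-hard, in both the oracular and the non-oracular setting. The borderline is the Siggers identity, imposed on polymorphisms whose inputs, as well as outputs, are quantum measurements. We show that such a polymorphism collapses the continuum of $d$-dimensional measurements onto a finite set, where the algorithms of Bulatov and Zhuk apply. For constraint-variable games with arbitrary states and measurements of fixed local dimension, we obtain a dichotomy in which hardness holds with a constant gap. For languages with a commutativity gadget, a class characterised by Ciardo, Joubert, and Mottet, any quantum advantage in dimension $d$ makes the $d$-dimensional problem $\NP$-hard. Finally, we show that a bounded dimension suffices for all quantum-satisfiable instances of $\A$ if, and only if, $\A$ is quantum-homomorphically equivalent to a finite structure of bounded width. The last three results concern the oracular setting.
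\end{abstract}

\tableofcontents

\section{Introduction}

In the \emph{quantum constraint satisfaction problem} $\qCSP(\A)$, one is given a system of constraints from a finite language $\A$ and asks whether two entangled players can convince a verifier, with certainty, that the system is satisfiable. Without entanglement this is the classical problem $\CSP(\A)$, whose complexity is known for every $\A$. After the Boolean~\cite{Schaefer} and graph~\cite{HN} cases, Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk} proved that $\CSP(\A)$ is in $\Ptime$ when $\A$ has a \emph{Siggers polymorphism}, and is $\NP$-complete otherwise. With entanglement of arbitrary finite dimension, the problem is undecidable for many languages~\cite{Slofstra,MIPRE,AKS,CulfMastel}.

Ciardo, Joubert, and Mottet~\cite{CJM} proposed to approach quantum CSPs along the algebraic route that led to the classical dichotomy. They introduced \emph{quantum polymorphisms}, proved that these determine the complexity of $\qCSP(\A)$, and used them to characterise the languages that admit Ji's \emph{commutativity gadgets}~\cite{Ji}. The method has since been carried to other quantum models~\cite{CDZ}, to gap-preserving reductions~\cite{Culf}, and to further classes of graphs~\cite{CHJKM}. In these works, polymorphisms serve to transfer hardness. A dichotomy also needs the opposite step, in which an identity satisfied by polymorphisms yields an algorithm.

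We carry out both steps, for all languages, when the dimension $d$ of the players' quantum systems is fixed. This is the situation of players who hold a given number of qubits. The case $d=1$ is the classical CSP, and the yes-instances of $\qCSP(\A)$ are those that are satisfiable in some dimension $d$. Dawar and Shah~\cite{DS} showed that, when the language is part of the input, the $d$-dimensional problem is complete for the existential theory of the reals for each $d\geq4$. Ciardo~\cite{Ciardo24,Ciardo26} characterised when a language has quantum advantage. To our knowledge, no complexity classification in fixed dimension $d\geq 3$ was available that covers all languages.

For $d\geq 2$ the variables range over a continuum, so the classical dichotomy does not apply. Nor does its borderline carry over: as we shall see, linear equations modulo $2$ are tractable in dimensions $1,2,3,5,7,\dots$ and $\NP$-hard in dimensions $4,6,8,\dots$. Our main result is that a dichotomy nevertheless holds for every language and every dimension. Unless the problem is $\NP$-hard, there is a \emph{finite} list of measurements, depending only on $\A$ and $d$, from which every satisfiable instance can be solved. The proof uses only that quantum constraints are topologically closed and independent of the choice of basis. It therefore applies to all constraints on projective measurements with these two properties.

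\section{Overview of results and techniques}
\label{sec_overview}

Throughout, $\A$ is a finite relational structure with domain $A$. Quantum homomorphisms are oracular unless stated otherwise. The remaining terminology is in \Cref{sec_prelims}.

\subsection{Polymorphisms with quantum inputs}

Let $\PVM_d(A)$ be the set of projective measurements (PVMs) $P=(P_a)_{a\in A}$ on $\C^d$. It is a compact metric space, on which the unitary group $U(d)$ acts by $u\cdot P=(uP_au^*)_{a\in A}$. Following~\cite{ABdSZ}, let $\Q_d(\A)$ be the structure with domain $\PVM_d(A)$ in which an $r$-ary symbol $R$ holds on $(P^1,\dots,P^r)$ if these PVMs pairwise commute and
\[
P^1_{a_1}P^2_{a_2}\cdots P^r_{a_r}=0\qquad\text{for all }(a_1,\dots,a_r)\in A^r\setminus R^\A .
\]
A homomorphism $\X\to\Q_d(\A)$ is exactly a quantum homomorphism from $\X$ to $\A$ over $\C^d$. The \emph{$d$-dimensional quantum CSP} is thus $\qCSP^d(\A):=\CSP(\Q_d(\A))$. Omitting the commutation requirement gives the non-oracular structure $\Qno_d(\A)$.

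A quantum polymorphism in the sense of~\cite{CJM} is a homomorphism $\A^n\to\Q_d(\A)$ for some $d$. Its inputs are classical, and such maps do not form a clone. We use instead the homomorphisms $\Q_d(\A)^n\to\Q_d(\A)$, which are not required to be continuous or measurable. They are closed under composition, and they include all unitary conjugations. The interaction of these two facts drives our proofs, which work in the following generality.

\begin{shaded}
\begin{definition}
\label{defn_template}
A \emph{measurement template} of dimension $d$ over $A$ is a structure $\T$ of finite signature whose domain is $\PVM_d(A)$ and whose relations are closed and invariant under the simultaneous action of $U(d)$ on all coordinates.
\end{definition}
\end{shaded}

Both $\Q_d(\A)$ and $\Qno_d(\A)$ are measurement templates. Other examples are given by rank conditions, non-commutative polynomial equations, and non-strict inequalities between traces. These include orthogonality, equiangularity, and mutual unbiasedness.

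\subsection{The dichotomy}

A \emph{Siggers polymorphism} is a $4$-ary polymorphism $s$ satisfying $s(r,a,r,e)=s(a,r,e,a)$ for all $r,a,e$~\cite{Siggers,KMM}.

\begin{shaded}
\begin{restatable}{theorem}{thmMain}
\label{thm_main}
Let $\T$ be a measurement template of dimension $d$ over a finite set $A$.
\begin{enumerate}
\item If $\T$ has a Siggers polymorphism, then $\T$ is homomorphically equivalent to a substructure with at most $(1+d^2)^{|A|}$ elements, and $\CSP(\T)$ is in $\Ptime$.
\item Otherwise, $\CSP(\T)$ is $\NP$-hard.
\end{enumerate}
In particular, for every finite structure $\A$ and every fixed $d$, each of $\qCSP^d(\A)$ and its non-oracular version is in $\Ptime$ or $\NP$-hard.
\end{restatable}
\end{shaded}

For hardness, we reduce from approximate hypergraph colouring, using compactness to round measurements to finitely many colours. The reduction works unless $\T$ has a polymorphism of a certain kind. From such a polymorphism, compactness again produces a Siggers polymorphism. This part adapts arguments of Barto, Bul\'in, Krokhin, and Opr\v{s}al~\cite{BBKO} and of Ol\v{s}\'ak~\cite{OlsakDigraphs} from finite to compact structures.

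The main new step is the collapse to a finite structure. Take two PVMs $P,P'$ with the same ranks, and suppose that no non-zero $P_a$ is orthogonal to $P'_a$. We show that the digraph with edges $(u\cdot P,u\cdot P')$, for $u\in U(d)$, has closed walks of every large length. A loop lemma of Ol\v{s}\'ak~\cite{OlsakDigraphs} then turns a Siggers polymorphism into an endomorphism that identifies $P$ and $P'$. A dimension count shows that every large enough set of PVMs contains such a pair.

\subsection{Games with bounded entanglement}

Let $\omega_d$ denote the largest winning probability in the constraint-variable game of a weighted instance, when the players share any state in $\C^d\otimes\C^d$ and perform any measurements, projective or not. Such players can also use smaller dimensions, which is reflected in the criterion.

\begin{shaded}
\begin{restatable}{theorem}{thmGames}
\label{thm_games}
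Fix a finite structure $\A$ and $d\in\N$.
\begin{enumerate}
\item Suppose that for every $k\leq d$ there is $j\leq d$ such that $\Q_k(\A)\to\Q_j(\A)$ and $\Q_j(\A)$ has a Siggers polymorphism. Then deciding whether $\omega_d=1$ is in $\Ptime$.
\item Otherwise, there is $\varepsilon>0$, depending on $\A$ and $d$, such that it is $\NP$-hard to distinguish $\omega_d=1$ from $\omega_d\leq1-\varepsilon$.
\end{enumerate}
\end{restatable}
\end{shaded}

\subsection{Commutativity gadgets and concrete languages}

We say that $\A$ has \emph{quantum advantage in dimension $d$} if some finite $\X$ satisfies $\X\to\Q_d(\A)$ and $\X\not\to\A$. In general, quantum advantage is compatible with tractability (\Cref{ex_sorted}). For the languages characterised in~\cite{CJM}, it always brings hardness.

\begin{shaded}
\begin{restatable}{theorem}{thmGadget}
\label{thm_gadget}
Let $\A$ be a finite structure with a commutativity gadget, and let $d\in\N$. Then $\Q_d(\A)$ has a Siggers polymorphism if, and only if, $\A$ has a Siggers polymorphism and has no quantum advantage in dimension $d$. In particular, $\qCSP^d(\A)$ equals $\CSP(\A)$ or is $\NP$-hard.
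\end{restatable}
\end{shaded}

For Boolean languages, and for \emph{smooth} digraphs (those without sources and sinks), the borderline can be made explicit. The second class contains the cliques, the odd cycles, and the Siggers digraph studied in~\cite{CJM}.

\begin{shaded}
\begin{restatable}{corollary}{corConcrete}
\label{cor_concrete}
Fix $d\in\N$.
\begin{enumerate}
\item Let $\A$ be a Boolean structure. Then $\qCSP^d(\A)$ is in $\Ptime$ if $\A$ has bounded width, or if $\A$ is preserved by $x+y+z \bmod 2$ and $d$ is odd or equal to $2$. In all other cases, it is $\NP$-hard.
\item Let $\A$ be a finite smooth digraph. Then $\qCSP^d(\A)$ and its non-oracular version are in $\Ptime$ if the core of $\A$ is a disjoint union of directed cycles. Otherwise, both are $\NP$-hard.
\end{enumerate}
\end{restatable}
\end{shaded}

\subsection{Unrestricted dimension}

The collapse also has a consequence for $\qCSP(\A)$ itself. It determines the languages for which the players never need more than a fixed amount of entanglement.

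\begin{shaded}
\begin{restatable}{theorem}{thmBounded}
\label{thm_bounded}
For a finite structure $\A$, the following are equivalent:
\begin{enumerate}
\item There is $d\in\N$ such that every yes-instance of $\qCSP(\A)$ has a quantum homomorphism to $\A$ of dimension at most $d$.
\item $\qCSP(\A)=\CSP(\B)$ for some finite structure $\B$.
\item $\A$ is quantum-homomorphically equivalent to a finite structure of bounded width.
\end{enumerate}
If these conditions hold, then $\qCSP(\A)$ is in $\Ptime$.
\end{restatable}
\end{shaded}

No complexity assumption is involved. The hardness of hypergraph colouring is replaced here by explicit hypergraphs that are quantum $2$-colourable and have large chromatic number.

\subsection{Outlook}

We leave two questions open. First, $\qCSP^d(\A)$ always belongs to $\exists\mathbb{R}$, and we do not determine which of the hard cases belong to $\NP$. In view of~\cite{DS}, one may ask whether each of them is $\NP$-complete or $\exists\mathbb{R}$-complete. Second, the criterion in \Cref{thm_main} refers to an infinite structure, and we do not know whether it is decidable given $\A$ and $d$.

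\paragraph{\textit{Structure of the paper}}
\Cref{sec_prelims} contains definitions and the results we quote. The two halves of \Cref{thm_main} are proved in \Cref{sec_hardness,sec_collapse}. \Cref{sec_games} treats games, \Cref{sec_gadgets} commutativity gadgets, \Cref{sec_concrete} Boolean structures and digraphs, and \Cref{sec_unbounded} unrestricted dimension.

\section{Preliminaries}
\label{sec_prelims}

\subsection{Relational structures}

Signatures are finite and domains are non-empty. Structures may be infinite, but instances of $\CSP(\T)$ are finite. Substructures are induced. We write $\X\to\T$ if there is a homomorphism from $\X$ to $\T$. A \emph{polymorphism} of $\T$ is a homomorphism from a finite direct power of $\T$ to $\T$, and $\Pol^{(n)}(\T)$ is the set of $n$-ary polymorphisms. Homomorphically equivalent structures have the same CSP, and if one has a Siggers polymorphism then so does the other.

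A finite structure has \emph{bounded width} if its CSP is solved by a fixed level of local consistency. Such a structure has a Siggers polymorphism. A constant, semilattice, or majority polymorphism implies bounded width; see~\cite{BKW}.

Call a structure \emph{compact} if its domain is a compact Hausdorff space and its relations are closed. Finite structures and measurement templates are compact.

\begin{lemma}
\label{lem_compactness}
Let $\T$ be compact, let $\Y$ be any structure of the same signature, and let $I\subseteq Y^2$. Suppose that every finite substructure of $\Y$ has a homomorphism to $\T$ that identifies each pair of $I$ lying in that substructure. Then some homomorphism $\Y\to\T$ identifies each pair of $I$.
\end{lemma}
\begin{proof}
Each tuple in a relation of $\Y$, and each pair in $I$, imposes a closed condition on a point of $T^Y$. Any finitely many of these conditions can be met, and $T^Y$ is compact.
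\end{proof}

In particular, $\A$ has no quantum advantage in dimension $d$ if, and only if, $\Q_d(\A)\to\A$.

\subsection{Quantum CSPs and games}

For finite structures, $\X\qto\A$ means that $\X\to\Q_d(\A)$ for some $d$, and $\qCSP(\A)$ asks whether this holds for a given $\X$. The relation $\qto$ is transitive~\cite{ABdSZ}. Sending $a$ to the PVM with $P_a=\id$ shows $\A\to\Q_d(\A)$, and we identify $\Q_1(\A)$ with $\A$. Tensoring with an identity shows $\Q_k(\A)\to\Q_d(\A)$ when $k$ divides $d$. The \emph{image} of a PVM $P$ under a map $f\colon A\to B$ is the PVM $(\sum_{a\in f^{-1}(b)}P_a)_{b\in B}$. Taking images shows that $\A\to\B$ implies $\Q_d(\A)\to\Q_d(\B)$ and $\Qno_d(\A)\to\Qno_d(\B)$. If all PVMs in a quantum homomorphism commute, a common eigenvector gives a classical homomorphism.

A \emph{commutativity gadget} for $\A$~\cite{Ji,CJM} is a finite structure $\GG$ with elements $u,v$ such that, for every $d$, the pairs $(h(u),h(v))$ arising from homomorphisms $h\colon\GG\to\Q_d(\A)$ are exactly the commuting pairs of PVMs. By~\cite{CJM}, one exists precisely when all quantum polymorphisms of $\A$ are non-contextual.

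A \emph{constraint} of $\X$ is a pair $(R,\bx)$ with $\bx\in R^\X$. A \emph{weighted instance} is a finite $\X$ with positive rational weights on its constraints, summing to $1$. In the \emph{constraint-variable game}, the verifier samples a constraint $(R,(x_1,\dots,x_r))$ according to the weights, and a uniform index $i\in\{1,\dots,r\}$. Alice receives the constraint and answers $\ba\in A^r$. Bob receives $x_i$ and answers $b\in A$. They win if $\ba\in R^\A$ and $a_i=b$. A \emph{$d$-dimensional strategy} consists of a unit vector $\psi\in\C^d\otimes\C^d$ and a POVM on $\C^d$ for each question of each player. These strategies form a compact set, and $\omega_d$ is their maximum winning probability. By convexity, mixed states and shared randomness do not increase it.

The next fact is standard~\cite{CleveMittal,ABdSZ}. We include the proof in order to keep track of the dimension.

\begin{lemma}
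\label{lem_perfect}
The game of $\X$ has a perfect $d$-dimensional strategy if, and only if, $\X\to\Q_k(\A)$ for some $k\leq d$. Given a perfect strategy, the homomorphism can be chosen to identify any two variables for which Bob uses the same POVM.
\end{lemma}
\begin{proof}
Given a homomorphism, the players share a maximally entangled state of Schmidt rank $k$. Bob measures the PVM of his variable, and Alice the transpose of the joint PVM of her constraint.

Conversely, take a perfect strategy whose state $\psi$ has Schmidt rank $k$, and compress all POVMs to the two $k$-dimensional supports of $\psi$. Fix a constraint $(R,\bx)$. Let $(E_\ba)_\ba$ be Alice's POVM for it, and let $(F^i_b)_b$ be Bob's POVM for $x_i$. By positivity, $(E_\ba\otimes F^i_b)\psi=0$ whenever $(\ba,b)$ is a losing answer. Hence $\psi_\ba=(E_\ba\otimes\id)\psi$ vanishes for $\ba\notin R^\A$, and
\[
(\id\otimes F^i_b)\psi_\ba=\delta_{a_i,b}\,\psi_\ba .
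\]
Let $F$ be any of the operators $(F^i_b)^2-F^i_b$, $[F^i_b,F^j_{b'}]$, or $\prod_iF^i_{b_i}$ with $\bb\notin R^\A$. Then $\id\otimes F$ annihilates every $\psi_\ba$, and so it annihilates their sum $\psi$. As $\psi$ has full Schmidt rank, $F=0$. We obtain the homomorphism by sending each variable to Bob's compressed POVM if that is a PVM, and to one fixed PVM otherwise. The latter case occurs only for variables in no constraint.
\end{proof}

\subsection{Results from the literature}

\begin{theorem}[\cite{Bulatov,Zhuk}; see~\cite{Siggers,KMM} for this formulation]
\label{thm_BZ}
If a finite structure $\B$ has a Siggers polymorphism, then $\CSP(\B)$ is in $\Ptime$.
\end{theorem}

A \emph{non-trivial loop condition} is an identity $t(x_1,\dots,x_n)=t(y_1,\dots,y_n)$ in which the $x_i$ and $y_i$ are variables, possibly repeated, and $x_i$ differs from $y_i$ for every $i$. The Siggers identity is an example. The next theorem assumes neither finiteness nor idempotency.

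\begin{theorem}[{\cite[Theorem~3.1 and Corollaries~3.1, 3.3]{OlsakDigraphs}}]
\label{thm_olsak}
Let $\T$ be a structure with a polymorphism satisfying a non-trivial loop condition. Then:
\begin{enumerate}
\item $\T$ has a Siggers polymorphism.
\item Let $E\subseteq T^2$ be preserved by all polymorphisms of $\T$. If the digraph $(T,E)$ has two closed directed walks of coprime lengths through a common vertex, then it has a loop.
\end{enumerate}
\end{theorem}

A \emph{hypergraph} will mean a finite structure $\HH=(V;E)$ with one $4$-ary relation, whose coordinates we index by $\Z_4$. It is \emph{$c$-colourable} if its vertices can be coloured with $c$ colours so that no edge is monochromatic. Let $N$ be the set of the $14$ non-constant maps $\Z_4\to\{0,1\}$, and let $\NAE=(\{0,1\};N)$. Thus $\HH$ is $2$-colourable if, and only if, $\HH\to\NAE$.

\begin{theorem}[\cite{GHS,GL}]
\label{thm_hypergraphs}
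For every $c\geq 2$, it is $\NP$-hard to distinguish $2$-colourable hypergraphs from hypergraphs that are not $c$-colourable. Moreover, there is $\eta_c>0$ such that it is $\NP$-hard to distinguish $2$-colourable edge-weighted hypergraphs from those in which every colouring with $c$ colours leaves at least an $\eta_c$ fraction of the weight monochromatic.
\end{theorem}

The first assertion is from~\cite{GHS}. The second is the $4$-uniform, $2$-colour case of~\cite[Theorem~1.1]{GL}, applied to a largest colour class. We use it only for \Cref{thm_games}.

\begin{theorem}[{\cite[Corollary~13]{Ciardo26}; see also~\cite{Ciardo24,BulatovZivny}}]
\label{thm_advantage}
A finite structure has bounded width if, and only if, it has no quantum advantage in any dimension.
\end{theorem}

\section{Hardness via compactness}
\label{sec_hardness}

For elements $s,t$ of a set $S$ and $j\in\Z_4$, let $[s,t]_j\in S^N$ be the tuple whose entry at $\nu\in N$ is $s$ if $\nu(j)=0$ and $t$ if $\nu(j)=1$.

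\begin{definition}
A map $f$ with domain $S^N$ is of \emph{Ol\v{s}\'ak type} if, for all $s,t\in S$, the value $f([s,t]_j)$ does not depend on $j$.
\end{definition}

This is the $4$-uniform version of the identities of~\cite{OlsakWeakest}, whose connection with hypergraph colouring was found in~\cite{BBKO}.

\subsection{From Ol\v{s}\'ak to Siggers}

The next proof enlarges cliques one vertex at a time, as Ol\v{s}\'ak does for locally finite varieties in~\cite[Theorem~4.1]{OlsakDigraphs}. Compactness takes the place of local finiteness.

\begin{proposition}
\label{prop_olsak_to_siggers}
If a compact structure $\T$ has a polymorphism of Ol\v{s}\'ak type, then it has a Siggers polymorphism.
\end{proposition}
\begin{proof}
Each $\Pol^{(n)}(\T)$ is a closed subset of $T^{T^n}$, so it is a compact Hausdorff space. Index the arguments of $g\in\Pol^{(12)}(\T)$ by the pairs $(i,j)$ of distinct elements of $\Z_4$, and define $g^-,g^+\in\Pol^{(4)}(\T)$ by
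\[
g^-(x_0,\dots,x_3)=g\big((x_i)_{(i,j)}\big),\qquad g^+(x_0,\dots,x_3)=g\big((x_j)_{(i,j)}\big).
\]
Let $\Gamma$ be the graph on $\Pol^{(4)}(\T)$ whose edges are all pairs $(g^-,g^+)$. Its edge relation is symmetric, and it is closed because it is a continuous image of a compact space. The four projections are pairwise adjacent. The polymorphisms of $\T$ act on $\Pol^{(4)}(\T)$ by composition, and they preserve the edges of $\Gamma$.

A loop in $\Gamma$ is a polymorphism satisfying the non-trivial loop condition $g^-=g^+$, and then \Cref{thm_olsak} finishes the proof. Suppose there is no loop. Then every vertex has an open neighbourhood that spans no edge. Finitely many of these cover $\Gamma$, so the cliques of $\Gamma$ have bounded size. Let $(z_i)_{i\in I}$ be a largest clique. It has at least four vertices, so we may assume $\Z_4\subseteq I$.

Let $f$ be the polymorphism of Ol\v{s}\'ak type. Let $\pi$ be the permutation of $I$ that sends $i\in\Z_4$ to $i+1$ and fixes everything else. Put
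\[
y_i=f([z_i,z_{\pi(i)}]_j)\qquad(i\in I),
\]
which does not depend on $j$. For $i\neq i'$, the tuples $[z_i,z_{\pi(i)}]_0$ and $[z_{i'},z_{\pi(i')}]_0$ are adjacent in every coordinate. Hence the $y_i$ are pairwise adjacent.

Each $\nu\in N$ is non-constant, so there is $m(\nu)\in\Z_4$ with $\nu(m(\nu))=1$ and $\nu(m(\nu)-1)=0$. Let $\bz=(z_{m(\nu)})_{\nu\in N}$. Take $i\in\Z_4$ and consider the entry of $[z_i,z_{i+1}]_i$ at $\nu$. If $\nu(i)=0$, this entry is $z_i$, and $i\neq m(\nu)$. If $\nu(i)=1$, it is $z_{i+1}$, and $i+1\neq m(\nu)$. Thus $\bz$ is adjacent to $[z_i,z_{i+1}]_i$ in every coordinate. For $i\in I\setminus\Z_4$, it is also adjacent in every coordinate to the constant tuple $[z_i,z_i]_0$. Therefore $f(\bz)$ is adjacent to every $y_i$. Since $\Gamma$ has no loop, we have found a clique of size $|I|+1$, a contradiction.
\end{proof}

\subsection{The reduction}

Let $\Sa$ be a finite structure and let $\HH=(V;E)$ be a hypergraph. We build a structure $\HH[\Sa]$, with the signature of $\Sa$, by the usual long-code construction:
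\begin{itemize}
\item[$(i)$] Take an element $(v,s,t)$ for each $v\in V$ and $s,t\in S$.
\item[$(ii)$] Take a copy of $\Sa^N$ for each edge $e\in E$.
\item[$(iii)$] For each edge $e=(v_0,\dots,v_3)$, each $j\in\Z_4$, and all $s,t\in S$, identify $(v_j,s,t)$ with the element $[s,t]_j$ in the copy for $e$.
\end{itemize}
Write $\iota_e\colon\Sa^N\to\HH[\Sa]$ for the map onto the copy for $e$. The constraints of $\HH[\Sa]$ are the images of those of $\Sa^N$ under these maps. For fixed $\Sa$, the construction takes polynomial time.

We prove completeness for quantum colourings too, by the argument used for the long-code reduction in~\cite{CJM}. The classical case is $m=1$.

\begin{lemma}
\label{lem_completeness}
If $\HH\to\Q_m(\NAE)$, then $\HH[\Sa]\to\Q_m(\Sa)$.
\end{lemma}
\begin{proof}
Let $(C^v_0,C^v_1)$ be the PVM of the vertex $v$. For an edge $e=(v_0,\dots,v_3)$, the products $C^e_\nu=\prod_jC^{v_j}_{\nu(j)}$ form a PVM $C^e$ with outcome set $N$. Assign to $\iota_e(\bu)$, for $\bu\in S^N$, the image of $C^e$ under the map $\nu\mapsto u_\nu$. Assign to $(v,s,t)$ the image of $C^v$ under $0\mapsto s$, $1\mapsto t$. These assignments respect the identifications in $(iii)$.

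Let $(\bu^1,\dots,\bu^r)\in R^{\Sa^N}$. The PVMs assigned to the $\iota_e(\bu^i)$ commute, as they are all images of $C^e$. The product of their projectors for the outcomes $s_1,\dots,s_r$ is the sum of those $C^e_\nu$ with $(u^1_\nu,\dots,u^r_\nu)=(s_1,\dots,s_r)$. This sum is empty unless $(s_1,\dots,s_r)\in R^\Sa$.
\end{proof}

Let $h$ be a map from $S^N$ to a metric space $K$. Its four \emph{faces} are the points $(h([s,t]_j))_{s,t\in S}$ of $K^{S\times S}$, for $j\in\Z_4$. We give $K^{S\times S}$ the maximum metric, and we let $\spread(h)$ be the largest distance between two faces. Thus $h$ is of Ol\v{s}\'ak type if, and only if, $\spread(h)=0$.

\begin{proposition}
\label{prop_soundness}
Let $\T$ be a measurement template without a Siggers polymorphism. There are a finite substructure $\Sa$ of $\T$ and an integer $c\geq2$ such that every hypergraph $\HH$ with $\HH[\Sa]\to\T$ is $c$-colourable.
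\end{proposition}
\begin{proof}
By \Cref{prop_olsak_to_siggers}, no homomorphism $\T^N\to\T$ is of Ol\v{s}\'ak type. Every finite subset of $T^N$ lies in $S^N$ for a finite $S$. Hence, by \Cref{lem_compactness}, there is a finite substructure $\Sa$ such that no homomorphism $\Sa^N\to\T$ is of Ol\v{s}\'ak type. These homomorphisms form a compact set on which $\spread$ is continuous and positive, so $\spread\geq\delta$ on this set for some $\delta>0$. Partition the compact space $T^{S\times S}$ into at most $c$ sets of diameter less than $\delta$, for some $c\geq2$.

Given $\varphi\colon\HH[\Sa]\to\T$, colour each vertex $v$ by the part containing $(\varphi(v,s,t))_{s,t\in S}$. The four points associated with the vertices of an edge $e$ are the faces of $\varphi\circ\iota_e$. Two of them are at distance at least $\delta$, so $e$ is not monochromatic.
\end{proof}

\begin{proof}[Proof of \Cref{thm_main}, part 2]
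Take $\Sa$ and $c$ from \Cref{prop_soundness}. If $\HH$ is $2$-colourable, then $\HH[\Sa]\to\Sa\to\T$ by \Cref{lem_completeness}. If $\HH$ is not $c$-colourable, then $\HH[\Sa]\not\to\T$. We conclude by \Cref{thm_hypergraphs}.
\end{proof}

\section{Collapsing overlapping measurements}
\label{sec_collapse}

\begin{definition}
Two PVMs $P,P'\in\PVM_d(A)$ \emph{overlap} if $\rank P_a=\rank P'_a$ for all $a\in A$, and $P_aP'_a\neq0$ whenever $P_a\neq0$.
\end{definition}

\subsection{Closed walks in unitary orbits}

\begin{proposition}
\label{prop_walks}
Let $P$ and $P'$ overlap. Then the digraph with edge set $\{(u\cdot P,u\cdot P'):u\in U(d)\}$ has closed directed walks through $P$ of every sufficiently large length.
\end{proposition}
\begin{proof}
Since the ranks agree, there is $g\in U(d)$ with $P'=g\cdot P$. Let $H$ be the stabiliser of $P$. It is the product of the unitary groups of the ranges of the $P_a$, so it is connected. For $\bh=(h_1,\dots,h_n)\in H^n$, set
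\[
w_0=\id,\qquad w_i=h_1g\,h_2g\cdots h_ig\quad(1\leq i\leq n).
\]
The pair $(w_{i-1}\cdot P,w_i\cdot P)$ equals $(u\cdot P,u\cdot P')$ for $u=w_{i-1}h_i$. Hence there is a walk of length $n$ from $P$ to $w_n\cdot P$. It therefore suffices to show that $\id\in(Hg)^n$ for all large $n$, where $(Hg)^n$ denotes the set of products of $n$ elements of $Hg$.

Let $W=\bigcup_{n\geq1}(Hg)^n$, and let $L$ be the closure of $W$. A non-empty closed subsemigroup of a compact group is a subgroup. So $L$ is a compact Lie group, namely the closed subgroup generated by $H$ and $g$. Let $\mathfrak h\subseteq\mathfrak l$ be the Lie algebras of $H$ and $L$. Fix an orthonormal basis in which $P$ is diagonal. Then $H$ contains all diagonal unitaries.

\begin{claim}
\label{claim_blocks}
There are non-zero diagonal projectors $Z_1,\dots,Z_m$ with sum $\id$ such that $L$ is the group of all unitaries commuting with every $Z_s$.
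\end{claim}
\begin{proof}
The complex span $\mathfrak l_\C$ of $\mathfrak l$ contains the diagonal matrices and is invariant under conjugation by diagonal unitaries. This action has pairwise distinct non-trivial characters on the matrix units $E_{ij}$ with $i\neq j$. Hence $\mathfrak l_\C$ is spanned by the matrix units it contains. It is closed under adjoints and commutators, and $[E_{ij},E_{jk}]=E_{ik}$ for $i\neq k$. So $\{(i,j):E_{ij}\in\mathfrak l_\C\}$ is an equivalence relation. Let $Z_1,\dots,Z_m$ be the diagonal projectors given by its classes. The identity component $L^0$ of $L$ is then the group of all unitaries commuting with every $Z_s$.

As $H$ is connected, $H\subseteq L^0$. So each non-zero $P_a$ lies below a single $Z_s$, and each $Z_s$ is a sum of such $P_a$. The element $g$ normalises $L^0$. Conjugation by $g$ therefore permutes the minimal projectors of the commutant of $L^0$, which are the $Z_s$. Fix $s$, and choose $a$ with $0\neq P_a\leq Z_s$. Then $P'_a\leq gZ_sg^*$. Since $P_aP'_a\neq0$, the projector $gZ_sg^*$ is not orthogonal to $Z_s$, so it equals $Z_s$. Thus $g\in L^0$, and $L=L^0$.
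\end{proof}

In particular, $L$ is connected. By the spectral theorem, every element of $L$ or of $\mathfrak l$ can be diagonalised by an element of $L$. It follows that the elements of finite order are dense in $L$, and that
\begin{equation}
\label{eq_conjugates}
\mathfrak l=\bigcup_{w\in L}w^{-1}\mathfrak h\,w .
\end{equation}

\begin{claim}
For some $n$, the set $(Hg)^n$ contains a non-empty open subset of $L$.
\end{claim}
\begin{proof}
Consider the smooth maps $\varphi_n\colon H^n\to L$ given by $\bh\mapsto w_n$. For $\xi\in\mathfrak h$, replacing $h_{i+1}$ by $\exp(t\xi)h_{i+1}$ changes $w_n$ into $\exp(t\,w_i\xi w_i^{-1})\,w_n$. After right translation to the identity, the image of the differential of $\varphi_n$ at $\bh$ is therefore
\[
V(\bh)=\sum_{i=0}^{n-1}w_i\,\mathfrak h\,w_i^{-1}\subseteq\mathfrak l .
\]
Choose $n$ and $\bh$ so that $V=V(\bh)$ has the largest possible dimension. Let $w\in W$, say $w=\varphi_k(\bh')$. The concatenation of $\bh'$ and $\bh$ satisfies
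\[
V(\bh',\bh)\supseteq\mathfrak h+wVw^{-1}.
\]
Maximality forces $\mathfrak h\subseteq wVw^{-1}$, that is, $w^{-1}\mathfrak hw\subseteq V$. By continuity, this holds for all $w\in L$. Now~\eqref{eq_conjugates} gives $V=\mathfrak l$. So $\varphi_n$ is a submersion at $\bh$, and its image $(Hg)^n$ has non-empty interior in $L$.
\end{proof}

Let $O\subseteq(Hg)^n$ be non-empty and open in $L$. It contains an element of some finite order $k$, so the product set $O^k$ is an open neighbourhood of $\id$. Since $L$ is connected, the powers of $O^k$ form an increasing open cover of $L$. Since $L$ is compact, one of them equals $L$. Thus $(Hg)^{n_0}=L$ for some $n_0$. As $Hg\subseteq L$, it follows that $(Hg)^\ell=L\ni\id$ for all $\ell\geq n_0$.
\end{proof}

\subsection{The collapse}

\begin{proposition}
\label{prop_collapse}
Let $\T$ be a measurement template with a Siggers polymorphism. If $P$ and $P'$ overlap, then $h(P)=h(P')$ for some endomorphism $h$ of $\T$.
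\end{proposition}
\begin{proof}
Let $E$ be the set of pairs $(h(P),h(P'))$, where $h$ ranges over the endomorphisms of $\T$. If $f$ is an $n$-ary polymorphism and $h_1,\dots,h_n$ are endomorphisms, then $x\mapsto f(h_1(x),\dots,h_n(x))$ is an endomorphism. Hence $E$ is preserved by all polymorphisms of $\T$. Unitary conjugations are endomorphisms, so $E$ contains the digraph of \Cref{prop_walks}. It therefore has closed walks of two consecutive lengths through $P$. By \Cref{thm_olsak}, it has a loop.
\end{proof}

\begin{lemma}
\label{lem_packing}
A subset of $\PVM_d(A)$ in which no two distinct elements overlap has at most $(1+d^2)^{|A|}$ elements.
\end{lemma}
\begin{proof}
Fix a vector $(m_a)_{a\in A}$ of ranks, and let $A'=\{a:m_a>0\}$. To each $P$ in the subset with these ranks, associate the non-zero projector $\bigotimes_{a\in A'}P_a$ on $(\C^d)^{\otimes A'}$. For distinct $P,P'$ of this kind, $P_aP'_a=0$ for some $a\in A'$, so the associated projectors are orthogonal. Hence there are at most $d^{|A'|}$ of them. The sum of this bound over all vectors in $\{0,\dots,d\}^A$ is $(1+d^2)^{|A|}$.
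\end{proof}

\begin{proof}[Proof of \Cref{thm_main}, part 1]
Put $\beta=(1+d^2)^{|A|}$. Let $\Sa$ be a finite substructure of $\T$, and choose a homomorphism $\Sa\to\T$ whose image is as small as possible. If two distinct elements of the image overlapped, composing with the endomorphism from \Cref{prop_collapse} would make the image smaller. By \Cref{lem_packing}, the image has at most $\beta$ elements.

The signature is finite. So, up to isomorphism, $\T$ has finitely many substructures $\B_1,\dots,\B_\ell$ with at most $\beta$ elements, and every finite substructure of $\T$ maps to one of them. In fact, all finite substructures map to the same one. Otherwise, we could choose for each $i$ a finite $\Sa_i\not\to\B_i$, and the substructure induced by $S_1\cup\dots\cup S_\ell$ would map to none of the $\B_i$.

Call this common target $\B$. By \Cref{lem_compactness}, $\T\to\B$. Thus $\T$ and $\B$ are homomorphically equivalent, so $\B$ has a Siggers polymorphism. By \Cref{thm_BZ}, $\CSP(\T)=\CSP(\B)$ is in $\Ptime$.
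\end{proof}

\section{Games with bounded entanglement}
\label{sec_games}

\thmGames*
\begin{proof}
Write $\Q_k$ for $\Q_k(\A)$. Under the hypothesis of part 1, \Cref{lem_perfect} shows that $\omega_d=1$ if, and only if, the instance maps to some $\Q_j$ with $j\leq d$ that has a Siggers polymorphism. By \Cref{thm_main}, each of these at most $d$ conditions can be tested in polynomial time.

Suppose the hypothesis fails for some $k$. Among $\Q_1,\dots,\Q_d$, pass to a structure above $\Q_k$ that is maximal in the homomorphism preorder, and call it $\Q_k$ again. Then $\Q_k$ has no Siggers polymorphism, and $\Q_k\to\Q_j$ implies $\Q_j\to\Q_k$ for all $j\leq d$.

For no $j\leq d$ is there a homomorphism $f\colon\Q_k^N\to\Q_j$ of Ol\v{s}\'ak type. Indeed, restricting $f$ to constant tuples would give $\Q_k\to\Q_j$, and hence a homomorphism $r\colon\Q_j\to\Q_k$. The polymorphism $r\circ f$ would contradict \Cref{prop_olsak_to_siggers}. Apply \Cref{lem_compactness} for each $j$ and take a union. This gives a finite substructure $\Sa$ of $\Q_k$ such that
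\begin{equation}
\label{eq_no_olsak}
\text{no homomorphism }\Sa^N\to\Q_j\text{ with }j\leq d\text{ is of Ol\v{s}\'ak type.}
\end{equation}
In particular, $\Sa^N$ has at least one constraint. Give its constraints equal weights.

Let $K$ be the compact metric space of POVMs on $\C^d$ with outcome set $A$. For a $d$-dimensional strategy $\sigma$ in the game of $\Sa^N$, let $\loss(\sigma)$ be its probability of losing. Let $\spread(\sigma)$ be the spread of the map $S^N\to K$ that lists Bob's POVMs. Both functions are continuous. By \Cref{lem_perfect} and~\eqref{eq_no_olsak}, they never vanish together. Hence there is $\delta>0$ with
\begin{equation}
\label{eq_gap}
\loss(\sigma)+\spread(\sigma)\geq2\delta\qquad\text{for all }\sigma .
\end{equation}
Partition $K^{S\times S}$ into at most $c$ sets of diameter less than $\delta$, for some $c\geq2$.

Given an edge-weighted hypergraph $\HH$, we weight the constraints of $\HH[\Sa]$ as follows: sample an edge $e$, sample a uniform constraint of $\Sa^N$, and take its image under $\iota_e$. If $\HH$ is $2$-colourable, then $\HH[\Sa]\to\Sa\to\Q_k$, so $\omega_d=1$.

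Conversely, take any $d$-dimensional strategy for $\HH[\Sa]$. For each edge $e$, translating questions through $\iota_e$ gives a strategy $\sigma_e$ for $\Sa^N$. The overall probability of losing is the weighted average of the numbers $\loss(\sigma_e)$. Colour each vertex $v$ by the part that contains the tuple of Bob's POVMs for the variables $(v,s,t)$. If $e$ is monochromatic, then $\spread(\sigma_e)<\delta$, and so $\loss(\sigma_e)\geq\delta$ by~\eqref{eq_gap}. Thus, if every colouring with $c$ colours leaves at least an $\eta_c$ fraction of the weight monochromatic, then $\omega_d\leq1-\delta\eta_c$. The result follows from \Cref{thm_hypergraphs}, with $\varepsilon=\delta\eta_c$.
\end{proof}

\section{Languages with commutativity gadgets}
\label{sec_gadgets}

The link between overlap and commutation is that any PVM overlaps one that is diagonal in a prescribed basis.

\begin{lemma}
\label{lem_matching}
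For all $P,P'\in\PVM_d(A)$, there is $P''\in\PVM_d(A)$ that commutes with $P$ and overlaps $P'$.
\end{lemma}
\begin{proof}
Let $(e_i)$ and $(f_i)$ be orthonormal bases diagonalising $P$ and $P'$, respectively. The matrix $(\langle f_i,e_j\rangle)_{i,j}$ is unitary, so some term in the expansion of its determinant is non-zero. After reordering the $e_j$, we may assume that $\langle f_i,e_i\rangle\neq0$ for all $i$. Let $u$ be the unitary with $uf_i=e_i$, and put $P''=u\cdot P'$. Then $P''$ has the same ranks as $P'$. It is diagonal in $(e_i)$, so it commutes with $P$. If $P'_a\neq0$, choose $i$ with $P'_af_i=f_i$. Then $P''_ae_i=e_i$, and $\langle f_i,P'_aP''_ae_i\rangle=\langle f_i,e_i\rangle\neq0$.
\end{proof}

\thmGadget*
\begin{proof}
If $\A$ has no quantum advantage in dimension $d$, then $\A$ and $\Q_d(\A)$ are homomorphically equivalent. In that case, one has a Siggers polymorphism exactly when the other does. It remains to show that a Siggers polymorphism of $\Q_d(\A)$ implies $\Q_d(\A)\to\A$.

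Every endomorphism of $\Q_d(\A)$ sends commuting pairs to commuting pairs, as we see by composing it with homomorphisms from the commutativity gadget. Let $\Sa$ be a finite substructure of $\Q_d(\A)$. Choose an endomorphism $h$ of $\Q_d(\A)$ that maximises the number of pairs $(s,t)\in S^2$ for which $h(s)$ and $h(t)$ commute.

Suppose that $P=h(s)$ and $P'=h(t)$ do not commute for some $s,t\in S$. Take $P''$ from \Cref{lem_matching}. By \Cref{prop_collapse}, there is an endomorphism $h'$ with $h'(P')=h'(P'')$. Since $P$ commutes with $P''$, the PVM $h'(P)$ commutes with $h'(P'')=h'(P')$. So $h'\circ h$ keeps all the commuting pairs of $h$ and gains $(s,t)$, a contradiction.

Hence the PVMs in $h(S)$ all commute, and $\Sa\to\A$. By \Cref{lem_compactness}, $\Q_d(\A)\to\A$. The last assertion of the theorem now follows from \Cref{thm_main}.
\end{proof}

\begin{corollary}
Let $\A$ be a finite structure with a commutativity gadget. If $\A$ has bounded width, then part 1 of \Cref{thm_games} applies for every $d$. Otherwise, part 2 applies for all sufficiently large $d$.
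\end{corollary}
\begin{proof}
If $\A$ has bounded width, every $\Q_k(\A)$ is homomorphically equivalent to $\A$ by \Cref{thm_advantage}, and so has a Siggers polymorphism. Otherwise, $\Q_k(\A)\not\to\A$ for some $k$. By \Cref{thm_gadget}, every $\Q_j(\A)$ with a Siggers polymorphism maps to $\A$, so $\Q_k(\A)$ maps to none of them. Thus part 2 applies for all $d\geq k$.
\end{proof}

The gadget cannot be dropped from \Cref{thm_gadget}.

\begin{example}
\label{ex_sorted}
The Mermin--Peres magic square~\cite{Mermin,Peres} is a system of six equations modulo $2$ in nine variables. It has no classical solution, and it has a solution in two-qubit Pauli observables. Let $\M$ be the structure on these variables with one ternary symbol per equation, holding only on the scope of that equation. Let $\A$ have domain $M\times\{0,1\}$. The symbol of an equation with scope $(x_1,x_2,x_3)$ holds in $\A$ on the triples $((x_i,b_i))_{i\leq3}$ for which $(b_1,b_2,b_3)$ solves it. Then $\A\to\M\to\Q_4(\A)$ and $\M\not\to\A$, so $\A$ has quantum advantage in dimension $4$. Any majority operation preserves $\M$, so $\Q_4(\A)\to\Q_4(\M)\to\M$ by \Cref{thm_advantage}. Hence $\Q_4(\A)$ is homomorphically equivalent to $\M$ and has a Siggers polymorphism.
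\end{example}

\begin{remark}
Identities of polymorphisms with classical inputs need not survive quantum homomorphic equivalence, which is a further reason to use quantum inputs. Let $\XOR$ be the Boolean structure with the two ternary parity relations, and write Boolean PVMs as $\pm1$-valued observables. Let $\Sa$ be the substructure of $\Q_4(\XOR)$ on the signed two-qubit Pauli observables. Then $\XOR\to\Sa\qto\XOR$, and $\XOR$ has the cyclic polymorphism $x+y+z$.

Suppose that $\Sa$ had a cyclic ternary quantum polymorphism. Composing it with $\Sa\qto\XOR$ gives a homomorphism $f\colon\Sa^3\to\Q_m(\XOR)$ with $f(x,y,z)=f(y,z,x)$. Put $g(x)=f(x,1,1)$. The even-parity relation holds on $(x,1,1),(1,y,1),(x,y,1)$. So all the $g(x)$ commute, and $f(x,y,1)=g(x)g(y)$. It also holds on $(x,x,1),(1,1,x),(x,x,x)$, whence $f(x,x,x)=g(x)$. Thus $g$ is a quantum homomorphism with commuting values. This gives $\Sa\to\XOR$, contradicting the magic square.

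Consequently, there is no minion homomorphism $\qPol(\XOR)\to\qPol(\Sa)$ between the quantum polymorphism minions of~\cite{CJM}. The assertion in~\cite{CJM} that every q-construction induces such a homomorphism therefore fails at the step that passes to a quantum-homomorphically equivalent structure. That step does not change the quantum CSP, and we do not use the assertion here.
\end{remark}

\section{Boolean structures and smooth digraphs}
\label{sec_concrete}

\corConcrete*

\begin{proof}[Proof of part 1]
In each of the listed cases $\CSP(\A)$ is in $\Ptime$, so it suffices to show that $\Q_d(\A)\to\A$. For bounded width, this is \Cref{thm_advantage}. Suppose that $x+y+z$ preserves $\A$ and $d$ is odd, and send $P$ to $\rank P_1\bmod2$. By simultaneous diagonalisation, a tuple in a relation of $\Q_d(\A)$ is sent to a sum of $d$ tuples of the corresponding relation of $\A$, and this sum lies in that relation. For $d=2$, we use the standard absence of Kochen--Specker sets. Choose one projector from each pair $\{p,\id-p\}$ of projectors on $\C^2$, choosing $\id$ from $\{0,\id\}$. Send $P$ to the outcome whose projector was chosen. On a commuting family, this map is evaluation at a common eigenvector, so it is a homomorphism.

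In the remaining cases, $\A$ has no constant, semilattice, or majority polymorphism. Having no majority polymorphism, it has a commutativity gadget~\cite{CulfMastel,CJM}, so \Cref{thm_gadget} applies. If $x+y+z$ is not a polymorphism, then $\A$ has no Siggers polymorphism by Post's classification of Boolean clones~\cite{Post}. Hardness follows from \Cref{thm_gadget,thm_main}.

Suppose finally that $x+y+z$ is a polymorphism and that $d\geq4$ is even. It suffices to show that $\A$ has quantum advantage in dimension $d$. By Post's classification, every polymorphism of $\A$ is a sum of an odd number of variables, possibly plus $1$. Deleting the constant term is a minion homomorphism to the polymorphisms of linear equations modulo $2$. If $\A$ had no advantage in dimension $d$, then~\cite[Theorem~6 and Propositions~8, 10]{Ciardo26} would give a map $\mu$ from the subspaces of $\C^d$ to $\Z_2$ that is additive on orthogonal subspaces and has $\mu(\C^d)=1$. Among the $d$ coordinate lines, an odd number have value $1$. Since $d$ is even, an odd number have value $0$. As $d\geq4$, we can choose three lines of one kind and one of the other. They span a $4$-dimensional subspace of value $1$. Restricting $\mu$ gives a map of the same kind on $\C^4$, which is ruled out by the same results together with~\cite[Theorem~2]{Ciardo26}.
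\end{proof}

\begin{proof}[Proof of part 2]
Let $\T$ be $\Q_d(\A)$ or $\Qno_d(\A)$. Loops count as directed cycles of length $1$.

Suppose that the core $\D$ of $\A$ is a disjoint union of directed cycles, so that its edge relation is the graph of a permutation $\pi$. If $(P,P')$ is an edge of $\Qno_d(\D)$, then $P_a=P_aP'_{\pi(a)}=P'_{\pi(a)}$ for all $a$. Hence $\Qno_d(\D)=\Q_d(\D)$. The digraph $\D$ has a majority polymorphism, so $\A\to\T\to\Q_d(\D)\to\D\to\A$ by \Cref{thm_advantage}. Thus $\CSP(\T)=\CSP(\D)$ is in $\Ptime$.

By \Cref{thm_main}, it remains to show that the core of $\A$ has this form whenever $\T$ has a Siggers polymorphism. In that case, $\T$ is homomorphically equivalent to a finite core $\D$ with a Siggers polymorphism. The digraph $\T$ is smooth: the image of $P$ under a map choosing an out-neighbour of each vertex of $\A$ is an out-neighbour of $P$, and likewise for in-neighbours. A homomorphism $\T\to\D$ is onto because $\D$ is a core and $\D\to\T$. So $\D$ is smooth. By the theorem of Barto, Kozik, and Niven~\cite{BKN}, a finite smooth core with a Siggers polymorphism is a disjoint union of directed cycles.

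Now let $P^1,\dots,P^n,P^1$ be a closed walk in $\T$. We have
\[
\id=\sum_{a_1,\dots,a_n\in A}P^1_{a_1}P^2_{a_2}\cdots P^n_{a_n}P^1_{a_1},
\]
and any non-zero summand gives a closed walk $a_1,\dots,a_n,a_1$ in $\A$. Hence $\D\to\A\to\T\to\D$, so $\D$ is the core of $\A$.
\end{proof}

\section{Unrestricted dimension}
\label{sec_unbounded}

\begin{lemma}
\label{lem_clifford}
For every $c\in\N$, there is a hypergraph $\HH$ that satisfies $\HH\qto\NAE$ and is not $c$-colourable.
\end{lemma}
\begin{proof}
By Ramsey's theorem, there is $n$ such that every colouring of the $4$-subsets of $\{1,\dots,n\}$ with $c$ colours is constant on the $4$-subsets of some $8$-set. The vertices of $\HH$ are these $4$-subsets. For $i_1<\dots<i_8$, put
\[
I_0=\{i_1,i_3\},\quad I_1=\{i_2,i_4\},\quad I_2=\{i_5,i_6\},\quad I_3=\{i_7,i_8\},
\]
and include the edge $(I_j\cup I_{j+1})_{j\in\Z_4}$. By the choice of $n$, this hypergraph is not $c$-colourable.

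Let $\gamma_1,\dots,\gamma_n$ be pairwise anticommuting self-adjoint unitary matrices. For a set $I$ of indices, let $\gamma_I$ be the product of the $\gamma_i$ with $i\in I$, in increasing order. If $|I|=4$, then $\gamma_I$ is a self-adjoint unitary, and we assign its two spectral projectors to the vertex $I$.

For an edge as above, the matrices $\gamma_{I_0},\dots,\gamma_{I_3}$ commute, and each squares to $-\id$. Moreover, $\gamma_{I_0\cup I_1}=-\gamma_{I_0}\gamma_{I_1}$, while $\gamma_{I_j\cup I_{j+1}}=\gamma_{I_j}\gamma_{I_{j+1}}$ for $j\neq0$. So the four observables of the edge commute and have product $-\id$. Their eigenvalues on a common eigenvector cannot all be equal. Hence the assignment is a quantum homomorphism to $\NAE$.
\end{proof}

\thmBounded*
\begin{proof}
$(1.\Rightarrow2.)$ Let $\T=\Q_{d!}(\A)$. Every $k\leq d$ divides $d!$, so $\qCSP(\A)=\CSP(\T)$. Suppose that $\T$ has no Siggers polymorphism. Take $\Sa$ and $c$ from \Cref{prop_soundness}, and $\HH$ from \Cref{lem_clifford}. By \Cref{lem_completeness}, $\HH[\Sa]\qto\Sa$. Also $\Sa\qto\A$, since $\Sa$ is a substructure of $\T$. Hence $\HH[\Sa]\qto\A$, and so $\HH[\Sa]\to\T$. This makes $\HH$ $c$-colourable, a contradiction. Therefore $\T$ has a Siggers polymorphism, and by \Cref{thm_main} it is homomorphically equivalent to a finite structure $\B$.

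$(2.\Rightarrow3.)$ Applying the hypothesis to the instances $\A$ and $\B$ gives $\A\to\B$ and $\B\qto\A$. If $\X\qto\B$, then $\X\qto\A$, and so $\X\to\B$. Thus $\B$ has no quantum advantage in any dimension. By \Cref{thm_advantage}, it has bounded width.

$(3.\Rightarrow1.)$ Let $\B$ have bounded width, with $\A\qto\B$ and $\B\to\Q_d(\A)$. If $\X\qto\A$, then $\X\qto\B$. By \Cref{thm_advantage}, $\X\to\B\to\Q_d(\A)$. This also shows that $\qCSP(\A)=\CSP(\B)$, which is in $\Ptime$.
\end{proof}

\end{document}
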